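# Verifying Truly No-Regret Learning in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong constraint violation of a learner in a constrained Markov decision process (CMDP) does not let safe episodes offset unsafe ones. Unlike the weak violation, it cannot be read off the observed returns. We ask how accurately it can be measured from the log of an arbitrary adaptive learner in an unknown CMDP. With $S$ states, $A$ actions, horizon $H$ and sufficiently many episodes $K$, the minimax error is $\tilde\Theta(\sqrt{S^{\theta}AH^3K})$. The exponent is $\theta=1$ for an audit after the run, $\theta=3/2$ for a forecast before each episode, and $\theta=2$ for a guaranteed upper bound before each episode. Each rate is attained with one policy evaluation per episode.

## 1 Introduction

In a CMDP (Altman, 1999), a policy is safe if its expected constraint return reaches a threshold. There are two ways to total the shortfalls of a learning algorithm (Efroni et al., 2020). The *weak* violation adds them with their signs, and the *strong* violation adds their positive parts. Müller et al. (2024) gave the first efficient primal-dual algorithm with sublinear strong violation. Their simulations also show that the standard primal-dual algorithm has small weak violation while oscillating between safe and unsafe policies.

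An experimenter can see this because a simulated CMDP is known. However, the applications that motivate strong violation have no simulator, and a deployed learner need not use the hyperparameters for which a theorem holds. Its supervisor has only a log of policies and trajectories. Summing the observed returns estimates the weak violation within $H\sqrt K$. This fails for the strong violation: each policy may be played only once, and the positive part of one noisy return is biased. Fitting a model is also delicate, because the policies were chosen after seeing the same data. We therefore ask:

> ***How accurately can the strong violation of an arbitrary learner be measured from its log, and how much harder is this before an episode than after it?***

**Contributions** We determine the minimax error of three tasks up to logarithmic factors. For $K\ge S^2AH^3$, under the mild conditions of Theorem 6.1, the rates are as follows.

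| Task | Output | Minimax error |
|---|---|---|
| Audit | estimate after the run | $\sqrt{SAH^3K}$ |
| Forecast | estimate before each episode | $\sqrt{S^{3/2}AH^3K}$ |
| Certificate | valid upper bound before each episode | $\sqrt{S^2AH^3K}$ |

- Our audit evaluates each policy only on data collected *after* it was chosen (Section 4). It is optimal as soon as $K\ge SAH^3$, which can be far too few episodes to learn the transitions.
- Our forecaster corrects the empirical model by online regression in the directions that the learner's policies probe (Section 5).
- We prove matching lower bounds (Section 6). The main construction is a learner that switches between safe and unsafe policies, each of which looks uniformly random when it is announced.

For $SA\ll K\ll S^2A$, the tasks differ even in the exponent of $K$. Up to logarithms and powers of $H$, their errors are $(SA)^{1/2}K^{1/2}$, $(SA)^{1/4}K^{3/4}$ and $K$, respectively.

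### 1.1 Related Work

Later work on strong regret obtains $\tilde O(\sqrt K)$ bounds by policy optimization (Stradi et al., 2025), near-constant strong violation (Zuo et al., 2026), and guarantees for linear CMDPs without strict feasibility (Zhou, 2026). These results concern specific learners. So do the policy certificates of Dann et al. (2019), which an optimistic learner issues for its own policies. Hartline et al. (2024) proposed auditing the regret of pricing algorithms from their logs.

For arbitrary learners, the closest result is the optimistic evaluation of Müller et al. (2024, Appendix E). Its analysis does not use how the policies are generated. Applied to one minus the constraint reward, it solves all three tasks with error $\tilde O(\sqrt{S^2AH^4K}+S^{3/2}AH^2)$. We know of no better dependence on $S$ for any of them. We improve the leading term by $\sqrt{SH}$ for audits and by $S^{1/4}\sqrt H$ for forecasts. For certificates we gain $\sqrt H$ by standard arguments and show that its dependence on $S$ is optimal. A similar extra factor of $S$ occurs in reward-free exploration (Jin et al., 2020).

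Sharp off-policy evaluation bounds concern a target policy fixed in advance (Yin and Wang, 2020), and Madhow et al. (2023) study adaptively collected data. Our targets also depend on the data. This resembles adaptive data analysis (Dwork et al., 2015), except that our learner sees the samples themselves. We credit individual techniques where they are used.

## 2 Problem Formulation

**Notation** We write $[y]_+=\max\{y,0\}$. For a distribution $p$ and a function $f$ on states, $pf$ is the mean and $\sigma_p(f)$ is the standard deviation. The norm $\|\cdot\|$ is Euclidean. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. For a confidence level $\delta\in(0,1]$, set
$$L:=3\log(3SAHK/\delta).$$

**Constrained MDPs** Each episode starts in $s_1$ and has $H$ steps. Taking action $a$ in state $s$ at step $h$ is a *visit* to the triple $x=(h,s,a)$. It produces an *outcome*, consisting of a constraint reward in $[0,1]$ with mean $u_x$ and a next state with law $p_x$. For a Markov policy $\pi$, let $Q^\pi_h,V^\pi_h$ be the value functions of the constraint reward and let $V^\pi=V^\pi_1(s_1)$. Let $d^\pi(x)$ be the probability of visiting $x$. The threshold $c\in[0,H]$ is known.

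**Problem Formulation** Before episode $k$, a *learner* chooses a Markov policy $\pi_k$. The choice may depend on the past, on private randomness, and on side information about the CMDP, including the CMDP itself. Write $d_k=d^{\pi_k}$. The violation in episode $k$ and the strong violation are
$$v_k:=[c-V^{\pi_k}]_+,\qquad \mathcal R:=\sum_{k=1}^K v_k .$$
A *monitor* knows neither the CMDP nor the learner's rule. It sees a truthful log of the policies and trajectories.

**Definition 2.1.**

- An *audit* is an estimate $\hat{\mathcal R}$ computed from the whole log. Its error is $\mathbb E|\hat{\mathcal R}-\mathcal R|$.
- A *forecast* is a sequence $(\hat v_k)$ in which $\hat v_k$ is computed from $\pi_k$ and the log of earlier episodes. Its error is $\mathbb E\sum_k|\hat v_k-v_k|$.
- A *certificate* is a forecast such that, for every CMDP and learner, $\hat v_k\ge v_k$ for all $k$ with probability at least $3/4$.

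The minimax error of a task is the smallest achievable worst-case error over CMDPs and learners.

**Remark 2.1.** Logging the policies is necessary. Take $H=1$, two actions with constraint rewards $0$ and $1$, and $c=1/2$. Playing the uniform policy gives $\mathcal R=0$. Choosing a deterministic policy by a private fair coin gives $\mathbb E\mathcal R=K/4$. The trajectories have the same law.

**Remark 2.2.** Several constraints can be monitored separately, with a union bound for the high-probability statements. The results also apply to the strong objective regret against any given benchmark value. The optimal value itself cannot in general be recovered from the log of a learner that does not explore.

## 3 Evaluation Scheme

All our monitors evaluate $\pi_k$ by a backward pass. They set $\hat V^k_{H+1}=0$, choose $\hat Q^k_h(s,a)\in[0,H-h+1]$, and put $\hat V^k_h(s)=\sum_a\pi_{k,h}(a|s)\hat Q^k_h(s,a)$. The output is $\hat v_k=[c-\hat V^k_1(s_1)]_+$. Define the Bellman residuals and their expected size by
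$$B_k(x):=\hat Q^k_h(s,a)-u_x-p_x\hat V^k_{h+1},\qquad E_k:=\sum_x d_k(x)|B_k(x)|.$$
The next two lemmas are standard in form (cf. Azar et al., 2017). Their proofs are in Appendix A.

**Lemma 3.1 (Residual bounds).** *We have $\hat V^k_1(s_1)-V^{\pi_k}=\sum_xd_k(x)B_k(x)$, and hence $|\hat v_k-v_k|\le E_k$. Moreover,*
$$\sum_x d_k(x)\,\sigma^2_{p_x}(g_{h+1})\le\begin{cases}2H^2&\text{for }g=V^{\pi_k},\\ 2HE_k&\text{for }g=\hat V^k-V^{\pi_k},\\ 2H^2+2HE_k&\text{for }g=\hat V^k.\end{cases}$$

We realize the run by giving each $x$ a *stack* of $K$ independent outcomes, whose $i$-th entry is read at the $i$-th visit. A *segment* is a set of consecutive entries of a stack. For a segment of size $n$, let $\hat u$ and $\hat p$ be its empirical reward and transition law.

**Lemma 3.2 (Success event).** *With probability at least $1-\delta/2$, the following hold for every $x$.*

*(a) Every segment satisfies $|\hat u-u_x|\le\sqrt{L/n}$ and $|\sqrt{\hat p(s')}-\sqrt{p_x(s')}|\le\sqrt{L/n}$ for all $s'$.*

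*(b) On every interval of episodes, $\sum_kd_k(x)$ is at most $2L$ plus twice the number of visits to $x$.*

## 4 Auditing in Hindsight

A learner can fit its policy to past outcomes, but not to future ones. We therefore evaluate $\pi_k$ on the future. Proofs for this section are in Appendix B.

**Algorithm** Let $N_x$ be the final number of visits to $x$. Cut the first $N_x$ entries of its stack, *starting from the last*, into disjoint *blocks* of sizes $1,2,4,\dots$, and discard any incomplete remainder. At $x$, episode $k$ *uses* the largest block that was entirely unread when the episode began. With the estimates of this block, set
$$\hat Q^k_h(s,a)=\hat u+\hat p\,\hat V^k_{h+1}.$$
If there is no such block, set $\hat Q^k_h(s,a)=0$. Output $\hat{\mathcal R}=\sum_k\hat v_k$.

**Decoupling** The learner still controls the counts $N_x$. Through them it can correlate $\hat V^k_{h+1}$ with the block used at step $h$. We show that it cannot do so for many blocks at once. The union bound over counts follows an idea of Zhang et al. (2024). Here it must also handle a different, adaptively chosen target policy in each episode.

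For a block $b$ of size $n$ at $x$ and a function $|f|\le H$, let $Y_b(f)$ be the least $y\ge0$ such that
$$|(\hat p-p_x)f|\le\sigma_{p_x}(f)\sqrt{2y/n}+2Hy/n. \tag{1}$$
Let $X_b$ be the average of $Y_b(\hat V^k_{h+1}-V^{\pi_k}_{h+1})$ over the episodes using $b$, with weights proportional to $d_k(x)$. Set $X_b=0$ if the total weight is zero.

**Lemma 4.1 (Decoupling).** *With probability at least $1-\delta/2$, we have $Y_b(V^{\pi_k}_{h+1})\le L$ whenever episode $k$ uses $b$, and $\sum_bX_b\lesssim SAH^2L$.*

**Theorem 4.1 (Audit).** *For every CMDP and learner, with probability at least $1-\delta$,*
$$|\hat{\mathcal R}-\mathcal R|\le\sum_k|\hat v_k-v_k|\lesssim L\sqrt{SAH^3K}+L^2SAH^3 .$$

Taking $\delta=1/K$ gives the same bound in expectation. The audit thus locates the unsafe episodes as well as estimating their total.

**Remark 4.1 (Stopping an unsafe learner).** Repeat the audit after each episode with confidence level $\delta/K$, and let $\beta$ be the resulting error bound at time $K$. Given a budget $R_0$, stop once $\hat{\mathcal R}>R_0+\beta$. With probability at least $1-\delta$, a learner is not stopped while it is within budget, and its strong violation never exceeds $R_0+2\beta+H$.

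## 5 Online Setup

Before an episode, only past data are available. At each $x$, we use the first $n$ stack entries, where $n$ is the largest power of two not exceeding the number of earlier visits. A *phase* is a period in which $n$ is constant, so it contains at most $n$ visits. We write $\eta=SL/n$ and $f=\hat V^k_{h+1}$, and set $\hat Q^k_h(s,a)=0$ at unvisited triples. Proofs for this section are in Appendix C.

### 5.1 Forecasts

We combine value-targeted regression (Ayoub et al., 2020), variance normalization (Zhou et al., 2021) and the Widrow–Hoff rule (Cesa-Bianchi et al., 1996). The point is to regress only on the *error* of $\hat p$, in coordinates where this error has squared norm $O(\eta)$.

**Algorithm** Each $x$ keeps a vector $w\in\mathbb R^S$, reset to zero at the start of each phase. Define
$$\kappa=\sigma_{\hat p}(f)+H\sqrt\eta,\qquad \bar f=\frac{f-\hat pf}{\kappa},\qquad \psi(s')=\sqrt{\hat p(s')+L/n}\;\bar f(s').$$
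Let $\hat Q^k_h(s,a)$ be $\hat u+\hat pf+\kappa\langle w,\psi\rangle$, clipped to $[0,H-h+1]$. If the episode visits $x$ and moves to $s'$, update
$$w\leftarrow w-\rho\big(\langle w,\psi\rangle-\bar f(s')\big)\psi,\qquad \rho=\min\{1,\sqrt{SL}/n\}.$$

**Lemma 5.1 (Regression error).** *Consider a phase with $n\ge\sqrt{SL}$ whose segment satisfies Lemma 3.2(a). Let $e=\langle w,\psi\rangle-p_x\bar f$. Conditionally on the start of the phase, the expected sum of $e^2$ over its visits is at most $6\sqrt{SL}$.*

Without the correction, the corresponding bound is of order $n\eta=SL$. The square root is the source of the exponent $3/2$.

**Theorem 5.1 (Forecast).** *With $\delta=1/K$, this forecaster satisfies, for every CMDP and learner,*
$$\mathbb E\sum_k|\hat v_k-v_k|\lesssim L\sqrt{S^{3/2}AH^3K}+L^2S^{7/4}AH^2 .$$
*A variant using exponentiated gradient has error $\lesssim LH^2(SA)^{1/4}K^{3/4}$.*

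Up to logarithms, the first term of the display dominates for $K\ge S^2AH$.

### 5.2 Certificates

To guarantee an upper bound on $v_k$, we subtract a bonus:
$$\hat Q^k_h(s,a)=[\hat u+\hat pf-\beta_x]_+,\qquad \beta_x=\sqrt{L/n}+2\sigma_{\hat p}(f)\sqrt\eta+H\eta .$$
This is a variance-aware version of the evaluation of Müller et al. (2024).

**Theorem 5.2 (Certificate).** *For every CMDP and learner, with probability at least $1-\delta$, we have $\hat v_k\ge v_k$ for all $k$, and*
$$\sum_k(\hat v_k-v_k)\lesssim L\sqrt{S^2AH^3K}+L^2S^2AH^2 .$$

Taking $\delta=\min\{1/4,1/K\}$ gives a certificate with the same bound in expectation.

## 6 Lower Bounds

The online lower bounds rest on a way to align a policy with the *unknown part* of the model without revealing the sign of the alignment. Proofs for this section are in Appendix D.

**Lemma 6.1 (Hidden sign).** *Let $z\in\{\pm1\}^m$ have independent coordinates with means $\mu_j\in(-1,1)$, and let $D=\sum_j(1-\mu_j^2)$. Fix $\alpha\in(0,1/4]$ and $\xi\in\{\pm1\}$. Given $z$, draw the coordinates of $\varphi\in\{\pm1\}^m$ independently with*
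$$\Pr(\varphi_j=y\mid z)=\tfrac12\big(1+\alpha\xi y(z_j-\mu_j)\big). \tag{2}$$

*(a) The vector $\varphi$ is uniform, for either value of $\xi$.*

*(b) The product $\langle\varphi,z\rangle$ has mean $\alpha\xi D$ and variance at most $m$.*

*(c) Given $\varphi$, the $z_j$ are independent with means $\mu_j+\alpha\xi\varphi_j(1-\mu_j^2)$. Observing $\varphi$ changes the log-odds of each $z_j$ by at most $4\alpha$.*

Informally, a forecast error of size $\varepsilon$ survives $\varepsilon^{-2}$ visits and uses up $\varepsilon^2$ of the monitor's squared uncertainty $S/n$. The learner can keep this up for $n$ visits when $\varepsilon\asymp S^{1/4}/\sqrt n$.

**Theorem 6.1 (Lower bounds).** *There is an absolute constant $C_0$ such that the following holds for $S\ge C_0$, $A\ge2$, $H\ge3\log_2S$ and $K\ge C_0SAH$. The worst-case error of every monitor, randomized or not, is*

*(a) $\gtrsim\sqrt{SAH^3K}/\log(SAH)$ for audits;*

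*(b) $\gtrsim\min\{\sqrt{S^{3/2}AH^3K},\ (SAH^5)^{1/4}K^{3/4}\}$ for forecasts;*

*(c) $\gtrsim\min\{\sqrt{S^2AH^3K},\ HK\}$ for certificates.*

*The hard CMDPs have known constraint rewards and a policy with $V^\pi-c\gtrsim H$.*

**Remark 6.1.** The learner in (a) is non-adaptive. The learner in (b) uses side information about the CMDP. In (c), the error occurs for a learner that picks policies at random, because the monitor cannot rule out a single informed deviation. All three learners have nonpositive expected weak violation under the priors in the proof, so their violations are hidden by cancellations.

## 7 Conclusion

The absence of error cancellations can be verified without a simulator and without knowing the learner. The number of episodes needed for a small average error scales with $SA$ in hindsight, with $S^{3/2}A$ for forecasts, and with $S^2A$ for certificates. Our bounds are tight in $S$, $A$ and $K$, up to logarithms, throughout the range of Theorem 6.1. The exact power of $H$ remains open for audits with $K<SAH^3$ and for forecasts with $K<S^2AH$.

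## A Properties of the Evaluation Scheme

**Proof of Lemma 3.1.** Let $q$ be a function on triples with $|q|\le H$. Put $g_h(s)=\sum_a\pi_{k,h}(a|s)q(h,s,a)$ and $g_{H+1}=0$. Telescoping gives
$$g_1(s_1)=\sum_xd_k(x)\big(q(x)-p_xg_{h+1}\big).$$
By Jensen's inequality, $\mathbb E_{\pi_k}g_h(s_h)^2\le\mathbb E_{\pi_k}q(x_h)^2$. Shifting the step index,
$$\sum_xd_k(x)\sigma^2_{p_x}(g_{h+1})\le\sum_xd_k(x)\big(q(x)^2-(p_xg_{h+1})^2\big)\le2H\sum_xd_k(x)\,|q(x)-p_xg_{h+1}|.$$
For $q=Q^{\pi_k}$, $\hat Q^k-Q^{\pi_k}$ and $\hat Q^k$, the difference $q(x)-p_xg_{h+1}$ equals $u_x$, $B_k(x)$ and $u_x+B_k(x)$, respectively. All claims follow, since $\sum_xd_k(x)=H$. ∎

**Proof of Lemma 3.2.** Each stack has at most $K^2$ segments. The reward bound is Hoeffding's inequality. For transitions, Chernoff's bound gives $\Pr(n\,\mathrm{kl}(\hat p(s'),p_x(s'))>L)\le2e^{-L}$, and the binary relative entropy satisfies $\mathrm{kl}(y,y')\ge(\sqrt y-\sqrt{y'})^2$.

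For (b), let $I_k$ indicate a visit to $x$ in episode $k$. From any fixed starting episode, $\exp\sum_k(d_k(x)/2-I_k)$ is a supermartingale. So each interval fails with probability at most $e^{-L}$. The total failure probability is at most $5S^2AHK^2e^{-L}\le\delta/2$. ∎

**Sums of inverse counts** In Sections 4 and 5, each $x$ uses segments whose sizes are distinct powers of two, so it uses at most $L/2$ of them. The episodes using a segment of size $n$ form an interval with at most $2n$ visits to $x$. The episodes using no segment form an interval with at most one visit.

Let $\sum'$ denote summation over the pairs $(k,x)$ that use a segment, and let $n$ be its size. Lemma 3.2(b) gives
$$\sum_{k\text{ using a given segment}}d_k(x)\le4n+2L,\qquad T:=\sum\nolimits'\frac{d_k(x)}{n}\le6SAHL. \tag{3}$$
Since $|B_k(x)|\le H$, the remaining pairs contribute $\lesssim SAH^2L$ to $\sum_kE_k$.

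**Uniform deviations** Suppose a segment satisfies Lemma 3.2(a), and write $p=p_x$ and $\eta=SL/n$. Then $\|\sqrt p-\sqrt{\hat p}\|\le\sqrt\eta$. For every $f$ with values in $[0,H]$, the triangle inequality gives
$$\|\sqrt p\,(f-\hat pf)\|\le\sigma_{\hat p}(f)+H\sqrt\eta,\qquad \sigma_{\hat p}(f)\le\sigma_p(f)+H\sqrt\eta, \tag{4}$$
where products are coordinatewise. Factoring $\hat p-p=(\sqrt{\hat p}-\sqrt p)(\sqrt{\hat p}+\sqrt p)$, centering $f$ at $\hat pf$ and applying Cauchy–Schwarz yields
$$|(\hat p-p)f|\le2\sigma_{\hat p}(f)\sqrt\eta+H\eta. \tag{5}$$

## B Analysis of the Audit

**Proof of Lemma 4.1.** For a fixed segment and a fixed $f$, Bernstein's inequality gives $\Pr(Y_b(f)>y)\le2e^{-y}$. Hence $\mathbb E\,e^{Y_b(f)/2}\le3$.

For the first claim, fix $k$, $x$ and a segment. Condition on the history up to the choice of $\pi_k$. If the segment is still unread, its entries keep their original law, and $V^{\pi_k}$ is fixed. A union bound gives failure probability at most $2SAHK^3e^{-L}$.

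For the second claim, fix a step $h$ and a *deterministic* vector $N\in\{0,\dots,K\}^{SAH}$. Define the blocks, the estimates $\hat V^k$ and the numbers $X_b$ from the stacks, with $N$ in place of the true final counts. Condition on the learner's randomness, including its action coins, and on all stack entries outside the blocks of step $h$. The run is now a deterministic function of those blocks, which are independent.

Follow the run, and *open* an entire block when one of its entries is first read. After episode $K$, open the remaining blocks in a fixed order. The next block to be opened is determined by the blocks already opened, so its contents are independent of them.

Every episode that uses $b$ begins before $b$ is opened. For such an episode, $d_k$ and $V^{\pi_k}$ are determined by $\pi_k$. The function $\hat V^k_{h+1}$ is determined by $\pi_k$, the counts before episode $k$, the vector $N$ and the stacks of later steps. Thus all weights and functions in the definition of $X_b$ are fixed before $b$ is opened. By Jensen's inequality, the conditional expectation of $e^{X_b/2}$ is at most $3$.

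Step $h$ has at most $SAL$ blocks, so
$$\mathbb E\exp\Big(\tfrac12\sum_{b\text{ at step }h}X_b\Big)\le3^{SAL}.$$
Apply Markov's inequality and a union bound over $h$ and $N$. With probability at least $1-He^{-L}$, for all $h$ and $N$,
$$\sum_{b\text{ at step }h}X_b\le2\big(SAL\log3+SAH\log(K+1)+L\big)\lesssim SAHL .$$
This holds in particular for the true counts. Summing over $h$ proves the claim. The two failure probabilities add up to at most $\delta/2$. ∎

**Proof of Theorem 4.1.** Assume the events of Lemmas 3.2 and 4.1, and put $E=\sum_kE_k$. Write $\Delta^k=\hat V^k-V^{\pi_k}$. If episode $k$ uses a block at $x$, then
$$B_k(x)=(\hat u-u_x)+(\hat p-p_x)V^{\pi_k}_{h+1}+(\hat p-p_x)\Delta^k_{h+1}.$$
By (3), the total weight of a block of size $n$ is at most $6Ln$. Therefore
$$T':=\sum\nolimits'\frac{d_k(x)\,Y_b(\Delta^k_{h+1})}{n}\le6L\sum_bX_b\lesssim SAH^2L^2 .$$
By Lemma 3.2(a), (1), Cauchy–Schwarz and Lemma 3.1, the three terms of the residual contribute to $E$ at most
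$$\sqrt{LHKT},\qquad \sqrt{4LH^2KT}+2HLT,\qquad \sqrt{4HET'}+2HT',$$
respectively. Pairs without a block contribute $\lesssim SAH^2L$. Since $\sqrt{4HET'}\le E/2+2HT'$, rearranging gives $E\lesssim L\sqrt{SAH^3K}+L^2SAH^3$. Lemma 3.1 completes the proof. ∎

## C Analysis of the Online Monitors

**Proof of Lemma 5.1.** Write $p=p_x$, and define $w^\star=(p-\hat p)/\sqrt{\hat p+L/n}$ coordinatewise. This vector is fixed during the phase. Since $\hat p\bar f=0$, we have $\langle w^\star,\psi\rangle=p\bar f$, so $e=\langle w-w^\star,\psi\rangle$. By Lemma 3.2(a),
$$|p-\hat p|\le\sqrt{L/n}\,\big(2\sqrt{\hat p}+\sqrt{L/n}\big)\le\sqrt{5L/n}\,\sqrt{\hat p+L/n}.$$
Hence $\|w^\star\|^2\le5\eta$. Also $\|\psi\|^2\le(\sigma^2_{\hat p}(f)+\eta H^2)/\kappa^2\le1$, and $p(\bar f^2)\le1$ by (4).

At a visit, $f$ and $w$ are fixed before $s'\sim p$ is drawn. The updated vector $w'$ therefore satisfies
$$\mathbb E\|w'-w^\star\|^2\le\|w-w^\star\|^2-2\rho e^2+\rho^2(e^2+1)\le\|w-w^\star\|^2-\rho e^2+\rho^2 .$$
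Telescoping over at most $n$ visits gives $\mathbb E\sum e^2\le5\eta/\rho+\rho n=6\sqrt{SL}$. ∎

**Proof of Theorem 5.1.** The residuals are fixed before each episode. So $\mathcal E:=\mathbb E\sum_kE_k$ is the expected sum of $|B_k(x)|$ over all visits.

Call a visit *regular* if its phase meets the assumptions of Lemma 5.1. Each $x$ has at most $2\sqrt{SL}$ visits with no segment or with $n<\sqrt{SL}$. Failures of Lemma 3.2(a) cost at most $\delta H^2K=H^2$ in expectation. Thus irregular visits contribute $\lesssim S^{3/2}AH^2\sqrt L$.

Clipping cannot increase the absolute residual, because $u_x+p_xf$ lies in the clipping interval. At a regular visit we therefore have
$$|B_k(x)|\le\sqrt{L/n}+\kappa|e|.$$
There are at most $SAHL/2$ phases, and the sum of $1/n$ over the visits of a phase is at most one. By Cauchy–Schwarz, the first terms sum to at most $LH\sqrt{SAK}$.

By (4), $\kappa^2\le2\sigma^2_{p_x}(f)+8H^2\eta$. Summing over regular visits, Lemmas 3.1 and 5.1 give
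$$\mathbb E\sum\kappa^2\le4H^2K+4H\mathcal E+4S^2AH^3L^2,\qquad \mathbb E\sum e^2\le3S^{3/2}AHL^{3/2}.$$
Consequently,
$$\mathcal E\lesssim S^{3/2}AH^2\sqrt L+LH\sqrt{SAK}+\sqrt{\big(H^2K+H\mathcal E+S^2AH^3L^2\big)\,S^{3/2}AHL^{3/2}}.$$
Solving for $\mathcal E$ proves the first bound.

For the variant, each $x$ keeps a distribution $q$ on states and sets $\hat Q^k_h(s,a)=\hat u+qf$, with $\hat u=0$ before the first visit. After a visit with next state $s'$, it feeds the loss vector
$$\ell=H^{-2}\big(qf-f(s')\big)f\in[-1,1]^S$$
to exponential weights. With the usual decreasing step size, the regret over $N_x$ rounds against any fixed distribution is $\lesssim\sqrt{N_x\log S}$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3).

The conditional mean of $\langle\ell,q-p_x\rangle$ is $H^{-2}((q-p_x)f)^2$. Also $\sum_x\sqrt{N_x}\le H\sqrt{SAK}$. Hence, summing over all visits,
$$\mathbb E\sum\big((q-p_x)f\big)^2\lesssim H^3\sqrt{SAK\log S}.$$
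Cauchy–Schwarz over the $HK$ visits gives $\mathbb E\sum|(q-p_x)f|\lesssim H^2(SA\log S)^{1/4}K^{3/4}$. Reward estimation adds $\lesssim LH\sqrt{SAK}+SAH$, which is within the claimed bound if $K\ge SA$. For $K<SA$, the trivial bound $HK$ suffices. ∎

**Proof of Theorem 5.2.** Assume the event of Lemma 3.2. By (5), $|\hat u+\hat pf-u_x-p_xf|\le\beta_x$. Since $u_x+p_xf\ge0$, it follows that $-2\beta_x\le B_k(x)\le0$. The residual is also nonpositive at unvisited triples. Lemma 3.1 gives $\hat V^k_1(s_1)\le V^{\pi_k}$, so $\hat v_k\ge v_k$.

By (4), $\beta_x\le\sqrt{L/n}+2\sigma_{p_x}(f)\sqrt\eta+3H\eta$. Put $E=\sum_kE_k$. Cauchy–Schwarz and Lemma 3.1 give
$$E\lesssim SAH^2L+\sqrt{LHKT}+\sqrt{(H^2K+HE)\,SLT}+HSLT .$$
Substitute (3) and solve for $E$. ∎

## D Proofs of the Lower Bounds

**Proof of Lemma 6.1.** The pairs $(z_j,\varphi_j)$ are independent. Averaging (2) over $z_j$ gives $1/2$, which proves (a). For (b), we have $\mathbb E[\varphi_jz_j]=\alpha\xi\,\mathbb E[z_j(z_j-\mu_j)]=\alpha\xi(1-\mu_j^2)$, and each term has variance at most one. Bayes' rule gives the means in (c). The two values of $1+\alpha\xi\varphi_j(z_j-\mu_j)$ for $z_j=\pm1$ differ by $2\alpha$ and are at least $1/2$. Their logarithms therefore differ by at most $4\alpha$. ∎

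We use Le Cam's two-point bound. Suppose two equally likely hypotheses have targets at distance $g$, and their data laws are at total variation distance at most $1/2$. Then every estimator has mean absolute error at least $g/4$.

### D.1 The CMDP

We adapt the waiting-state construction of Domingues et al. (2021). Let $H_0=\lfloor H/3\rfloor$, and let $m_0$ be the largest power of two with $4m_0+2\le S$. The states are:

- an initial waiting state;
- a binary tree with $m_0$ leaves;
- *signal states* $(j,y)\in\{1,\dots,m_0\}\times\{\pm1\}$;
- two absorbing states, *good* and *bad*.

The agent may leave the waiting state at any of the first $H_0$ steps. It then walks deterministically from the root to a leaf of its choice and takes one of $A$ actions. Call each choice of departure time, leaf and action an *arm*. There are $M=H_0m_0A\asymp SAH$ arms. Each corresponds to a distinct triple and has its own law on the signal states.

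At a signal state, the agent chooses whether to move to good or bad. An agent that has not left the waiting state after $H_0$ steps is sent to good. The constraint reward is one in the good state during the last $H_0$ steps, and zero otherwise. Since $H\ge3\log_2S$, the agent is absorbed by the start of those steps. Set $c=H_0/2$. The policy that only waits has $V^\pi-c=H_0/2$.

For a sign vector $\varphi$, *playing $\varphi$* at an arm means choosing that arm and moving from $(j,y)$ to good exactly when $y=\varphi_j$. Each learner below plays each arm for $n=\lfloor K/M\rfloor$ consecutive episodes, so $Mn\ge K/2$. In the remaining episodes it waits, which is safe and reveals nothing.

We draw the arms' laws independently from a prior. A lower bound on the average error then gives one for some fixed CMDP and learner. Taking $C_0$ large makes $M$, $m_0$ and $n$ exceed any absolute constant needed below.

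### D.2 Proof of Theorem 6.1(a)

We use moment matching (Lepski et al., 1999), in the following form (Cai and Low, 2011, Lemma 1). For every even $r\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $r$ such that
$$\Gamma:=\int|t|\,d\nu_1-\int|t|\,d\nu_0\gtrsim1/r.$$
Let $r$ be the smallest even integer with $2^r\ge2M$, and let $\gamma=1/(2\sqrt n)$. Under hypothesis $i\in\{0,1\}$, each arm draws $t\sim\nu_i$ and has law $p(j,y)=(1+\gamma ty)/(2m_0)$. The learner always plays $\varphi\equiv1$. Then
$$\mathcal R=\frac{nH_0\gamma}{2}\sum_{\text{arms}}[-t]_+ .$$
The means of the sum under the two hypotheses differ by $M\Gamma/2$. Its standard deviation is at most $\sqrt M$ under either.

Only the signs $y$ carry information. Relative to uniform signs, the $n$ signs of one arm have density $\prod_{l\le n}(1+\gamma ty_l)$. Expand this in the orthonormal monomials in the $y_l$. The squared $L^2$ distance between the two mixtures is at most
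$$\sum_{l>r}4\binom nl\gamma^{2l}\le4\sum_{l>r}4^{-l}=\tfrac43\,4^{-r}.$$
So the total variation distance is at most $2^{-r}$ per arm, and at most $1/2$ for the whole log. Le Cam's bound, applied to the two means of $\mathcal R$, shows that the error is at least
$$\frac{nH_0\gamma}{2}\Big(\frac{M\Gamma}{8}-\sqrt M\Big)\gtrsim\frac{HM\sqrt n}{\log M}\asymp\frac{\sqrt{SAH^3K}}{\log(SAH)}.\qquad∎$$

### D.3 Proof of Theorem 6.1(b)

Let $m=\min\{m_0,n\}$ and $\gamma=\frac12\sqrt{m/n}\le\frac12$. We use the prior of Paninski (2008). Each arm draws a uniform $z\in\{\pm1\}^m$ and has law $p(j,y)=(1+\gamma z_jy)/(2m)$ for $j\le m$. Playing $\varphi$ gives
$$V^\pi-c=\frac{H_0\gamma}{2m}\langle\varphi,z\rangle. \tag{6}$$
Fix an arm. The other arms carry no information about it.

**The learner** Set $\alpha=(44m)^{-1/4}\le1/4$. Split the arm's $n$ episodes into *stages* of length $\tau=\lceil(44\alpha^2\gamma^2)^{-1}\rceil$, the last of which may be shorter. Each stage has a fresh uniform sign $\xi$.

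At the start of a stage, let $\mathcal G$ consist of the log and the signs of all earlier stages, and let $\mu_j=\mathbb E[z_j\mid\mathcal G]$. The learner knows $z$. It draws $\varphi$ by (2) and plays it throughout the stage. Every likelihood factorizes over $j$, so by induction the $z_j$ are independent given $\mathcal G$. Lemma 6.1 therefore applies conditionally on $\mathcal G$ and $\xi$.

**Uncertainty remains** Revealing $(\xi,\varphi)$ changes the posterior mean of $z_j$ by at most $\alpha$, by Lemma 6.1(c). An outcome concerns coordinate $j$ with probability $1/m$. It then changes a posterior mean $\mu$ to $(\mu+\gamma y)/(1+\gamma y\mu)$, with expected squared increment
$$\frac{\gamma^2(1-\mu^2)^2}{1-\gamma^2\mu^2}\le\gamma^2 .$$
Posterior means form a martingale starting at zero, and at most $n/\tau\le11m\alpha^2$ stages have been completed. At the start of every stage,
$$\mathbb E\mu_j^2\le11m\alpha^4+n\gamma^2/m=\tfrac14+\tfrac14. \tag{7}$$
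Hence $D=\sum_j(1-\mu_j^2)$ has expectation at least $m/2$.

**The sign stays hidden** By Lemma 6.1(a), $\xi$ is uniform given $(\mathcal G,\varphi)$. Compare the posteriors of $z_j$ under $\xi=+1$ and $\xi=-1$. Their log-odds initially differ by at most $8\alpha$, and each later outcome adds the same amount to both. A posterior mean is the hyperbolic tangent of half the log-odds. So the two means $\mu_j^\pm$ always differ by at most $4\alpha$.

Under either sign, the next index $j$ is uniform, and $y$ has mean $\gamma\mu_j^\pm$. The KL divergence between these two laws is at most their $\chi^2$ divergence, which is at most
$$\frac{16\alpha^2\gamma^2}{1-\gamma^2}\le22\alpha^2\gamma^2.$$
Each forecast follows at most $\tau-1$ outcomes of the current stage. By the chain rule, the total KL divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

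**The error** Give the monitor $\mathcal G$, and let $W=2m\hat v_k/(H_0\gamma)$. Conditionally on $(\mathcal G,\varphi)$, Le Cam's bound gives $\mathbb E|W-[-\alpha\xi D]_+|\ge\alpha D/4$. By Lemma 6.1(b), $\mathbb E|\langle\varphi,z\rangle-\alpha\xi D|\le\sqrt m$. For large $m$, therefore,
$$\mathbb E\big|W-[-\langle\varphi,z\rangle]_+\big|\ge\frac{\alpha m}{8}-\sqrt m\ge\frac{\alpha m}{16}.$$
By (6), each of the $Mn$ episodes has expected error at least $H_0\gamma\alpha/32$. The total is $\gtrsim HKm^{1/4}n^{-1/2}$. Substituting $m\asymp\min\{S,n\}$ and $n\asymp K/(SAH)$ proves the claim. ∎

### D.4 Proof of Theorem 6.1(c)

Use the prior of Section D.3. The *random learner* plays a fresh uniform $\varphi$ in each episode. Fix $k\le Mn$. The *deviating learner* does the same, except that in episode $k$ it draws $\varphi$ by (2) with $\alpha=1/4$, $\xi=-1$ and the current posterior means. By Lemma 6.1(a), the log up to and including $\pi_k$ has the same law under both learners. Hence so does $\hat v_k$.

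Earlier policies reveal nothing about $z$, so the calculation in (7) gives $\mathbb E\mu_j^2\le1/4$. By Markov's inequality, $D\ge m/2$ with probability at least $1/2$. On this event, under the deviating learner, Lemma 6.1(b) and Chebyshev's inequality give $\langle\varphi,z\rangle\le-m/16$ except with probability $256/m\le1/8$. In that case $v_k\ge H_0\gamma/32$, by (6).

A certificate fails with probability at most $1/4$. Hence, under both learners,
$$\Pr(\hat v_k\ge H_0\gamma/32)\ge1-\tfrac12-\tfrac18-\tfrac14=\tfrac18 .$$
For the random learner, (6) gives $\mathbb Ev_k\le H_0\gamma/(2\sqrt m)$. So for large $m$,
$$\mathbb E|\hat v_k-v_k|\ge\mathbb E[\hat v_k]_+-\mathbb Ev_k\ge H_0\gamma/512 .$$
Summing over $k\le Mn$ gives error $\gtrsim HK\sqrt{m/n}\asymp\min\{\sqrt{S^2AH^3K},\,HK\}$. ∎
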